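# When Smoothing Creates Modes: The Scale Space of Convolution Mode Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian kernel density estimate never gains a mode when its bandwidth grows. We ask whether the same holds for Convolution Mode Regression with a Gaussian kernel, which reduces to that estimate when there are no covariates. It does not, and we find the limit law of the last bandwidth at which a mode is created. Under heteroskedasticity this bandwidth has exact order $n^{-1/5}$, the order of the usual rule of thumb. If the noise level varies continuously, every finite sequence of mode counts occurs along increasing bandwidths with positive limiting probability. Under homoskedasticity, modes are created only by a second-order effect. Their number is asymptotically Poisson, and the last creation occurs at order $n^{-3/5}$, with a Fréchet limit of index $5/2$ and an explicit scale.

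***Keywords:*** *Mode Regression; Convolution-based Smoothing; Critical Bandwidth; Scale Space; Kac–Rice Formula.*

## 1 Introduction

Finn and Horta (2024) estimate a conditional mode by maximizing a sample sparsity function, obtained by differentiating the convolution-smoothed quantile regression of Fernandes, Guerre and Horta (2021). Their theory is uniform in the bandwidth $h$, which invites the user to compare several bandwidths. When the sparsity function has competing peaks, the obvious remedy is to increase $h$.

Without covariates this remedy is safe. The peaks are those of a kernel density estimate, and for the Gaussian kernel their number is nonincreasing in $h$ (Silverman, 1981). With covariates, the smoothed loss still solves the heat equation, but the peaks are read from its minimizer, which depends on the loss nonlinearly. Can more smoothing then create a conditional mode, and at which bandwidths?

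Let $H_n$ be the largest bandwidth, below a small constant, at which a mode is created at the design point $x$. We prove the following.

| Setting | Behavior of $H_n$ |
|---|---|
| $x$ has its own dummy variable | $H_n=0$ |
| Errors independent of the covariates, any other $x$ | $\mathbb P(n^{3/5}H_n\le t)\to\exp(-\lambda t^{-5/2})$, with $\lambda>0$ explicit |
| Heteroskedasticity at the modal quantile | $n^{1/5}H_n$ converges in law to a variable in $(0,\infty)$ |

In the last row, a common bandwidth smooths different observations at different speeds on the quantile scale, so the heat equation fails at first order. In the middle row it holds up to a relative error $\epsilon\asymp(nh)^{-1/2}$. A window of width $h$ then contains a creation with probability of order $\epsilon^3$. There are about $1/h$ windows, and $\epsilon^3/h\asymp1$ gives $h\asymp n^{-3/5}$.

### 1.1 Literature Review

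Three strands of work are relevant.

**(1) Quantile-Based Mode Regression:** Ota, Kato and Hara (2019) minimize a difference quotient of the quantile regression process. Zhang, Kato and Ruppert (2023) smooth that process after estimating it, while Finn and Horta (2024) smooth the loss first. These papers study the location of the highest peak. To our knowledge, the evolution of the set of peaks with the bandwidth has not been studied for these estimators.

**(2) Monotonicity in the Bandwidth:** Silverman's theorem underlies his critical bandwidth test, the mode tree of Minnotte and Scott (1993), and the scale space theory of Chaudhuri and Marron (2000). Monotonicity can fail for non-Gaussian kernels (Hall, Minnotte and Zhang, 2004) and for multivariate Gaussian smoothing (Damon, 1995). Here the kernel is Gaussian and the response is scalar, so the failure comes from the regression step.

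**(3) Counting Modes:** Mammen, Marron and Fisher (1992) and Mammen (1995) identified $n^{-1/5}$ as the scale at which a density estimate has spurious modes. The corresponding Gaussian limit experiment is described in Hall and Ooi (2004), and Theorem 1 builds on a regression version of it. Konakov and Mammen (1997) and Geshkovski, Rigollet and Sun (2024) compute expected mode counts by combining the Kac–Rice formula with local limit theorems. Theorem 2 borrows that strategy. The events it counts are absent from the first-order Gaussian approximation, and we need all their factorial moments.

### 1.2 Organization

Section 2 defines the estimator and the birth of a mode. Section 3 contains the assumptions, results and proofs. Section 4 gives two examples and Section 5 concludes. The Appendix proves an expansion and a local limit theorem.

## 2 The Scale Space of Convolution Mode Regression

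### 2.1 Setup

We observe independent copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)$, where $X=(1,Z^\top)^\top\in\mathbb R^d$ has support $\mathcal X$ and $d$ is fixed. Write $e=(1,0,\dots,0)^\top$. The conditional density is $f(y|X)$ and the conditional quantiles are $X^\top\beta(\tau)$. For a fixed design point $x$, the **sparsity function** is
$$s_x(\tau)=-x^\top\beta'(\tau)=-x^\top D(\tau)^{-1}\mathbb EX,\qquad D(\tau)=\mathbb E[XX^\top f(X^\top\beta(\tau)|X)].$$
Its local maxima are the quantile levels of the conditional modes. We fix $0<\alpha<1/2$ and put $I=[\alpha,1-\alpha]$ and $I^+=[\alpha/2,1-\alpha/2]$.

### 2.2 Estimation

Let $\phi,\Phi$ be the standard normal density and cdf, and let $\phi_h=h^{-1}\phi(\cdot/h)$. With $\rho_\tau$ the check function, $\widehat\beta_h(\tau)$ minimizes
$$\widehat R_h(b;\tau)=n^{-1}\sum_i(\phi_h*\rho_\tau)(Y_i-X_i^\top b).$$
Writing $r_i=(X_i^\top b-Y_i)/h$, the derivatives in $b$ are
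$$\widehat R^{(1)}_h=\frac1n\sum_iX_i\{\Phi(r_i)-\tau\},\qquad \widehat R^{(m+2)}_h=\frac1{nh^{m+1}}\sum_iX_i^{\otimes(m+2)}\phi^{(m)}(r_i).$$
Tensors are treated as multilinear forms, with arguments in square brackets. The heat equation reads $\partial_h\widehat R_h^{(m)}=h\widehat R_h^{(m+2)}[e,e,\cdot]$.

Suppose the sample design has full rank, and let $\widehat D=\widehat R_h^{(2)}(\widehat\beta_h(\tau))$. The implicit function theorem gives
$$\partial_\tau\widehat\beta_h=\widehat D^{-1}\bar X,\qquad \partial_h\widehat\beta_h=-h\widehat D^{-1}\widehat R^{(3)}_h[e,e,\cdot].\tag{1}$$
The **sample sparsity function** is $\widehat s_{x,h}(\tau)=-x^\top\widehat D^{-1}\bar X$. Let $N_n(h)$ be the number of its local maxima in the interior of $I$.

A **double zero** of a smooth function $u(\tau,h)$ is a point where $u=u_\tau=0$. It is a **birth** if $u_{\tau\tau}u_h<0$ and a **death** if $u_{\tau\tau}u_h>0$. As $h$ increases, two zeros of $u(\cdot,h)$ appear at a birth and two disappear at a death.

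We apply these terms to $u=\partial_\tau\widehat s_{x,h}$, so a birth creates a mode and an antimode. Modes that enter $I$ through an endpoint are not counted as births. For a constant $\bar h$, let $B_n(h)$ be the number of births in $I\times(h,\bar h]$, and define
$$H_n=\inf\{h>0:B_n(h)=0\}.$$

## 3 Main Results

### 3.1 Assumptions

- **A1:** $\mathcal X$ is compact, $\mathbb E[XX^\top]$ is nonsingular, and $x$ lies in the convex hull of $\mathcal X$.
- **A2:** The linear quantile model holds. The density $f(y|x')$ is continuous and positive on $\mathbb R\times\mathcal X$. It and its first three derivatives in $y$ are bounded.
- **A3:** $s_x'$ has exactly one zero $\tau_x$ in $I$. It is interior, and $s_x''(\tau_x)<0$.
- **A4:** $\bar h>0$ is a sufficiently small constant, depending on the model.

These are in force throughout. A1 and A2 imply that $\beta$ has a Lipschitz third derivative on $I^+$. By A3 the truth is unimodal on $I$.

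We write $L=\log n$ and take $n$ large. The positive constants $c,C$ may change from line to line. We use the interpolation inequality, valid on a fixed cube for $j\le m$,
$$\|g\|_{C^j}\le C\|g\|_{C^0}^{1-j/m}\|g\|_{C^m}^{j/m}.\tag{2}$$

### 3.2 The Heat Equation and Its Defect

Where $\widehat s_{x,h}<0$, let $\widehat F(\cdot,h)$ be the local inverse of $\tau\mapsto y=x^\top\widehat\beta_h(\tau)$. Then $\widehat s_{x,h}=-1/\widehat F_y$ and $\partial_\tau\widehat s_{x,h}=\widehat F_{yy}/\widehat F_y^3$. Births and deaths are therefore those of $\widehat F_{yy}$ in the coordinates $(y,h)$. Our first lemma measures how far $\widehat F$ is from solving the heat equation.

**Lemma 1.** Let $v=\widehat D^{-1}\bar X/(x^\top\widehat D^{-1}\bar X)$ and $w=\widehat D^{-1}x/(x^\top\widehat D^{-1}\bar X)$. Then
$$\widehat F_{yy}=\widehat R_h^{(3)}[w,v,v],\qquad h^{-1}\widehat F_h-\widehat F_{yy}=\widehat R_h^{(3)}[w,e-v,e+v].\tag{3}$$

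*Proof.* Put $b(y,h)=\widehat\beta_h(\widehat F(y,h))$. Then $x^\top b=y$, $b_y=v$, and $n^{-1}\sum_iX_i\Phi(r_i)=\widehat F\bar X$. Differentiating the last identity gives
$$\widehat Db_{yy}+\widehat R_h^{(3)}[v,v,\cdot]=\widehat F_{yy}\bar X,\qquad \widehat Db_h+h\widehat R_h^{(3)}[e,e,\cdot]=\widehat F_h\bar X.$$
Multiply by $w^\top$. Since $w^\top\bar X=1$, $\widehat Dw$ is proportional to $x$, and $x^\top b_{yy}=x^\top b_h=0$, we obtain (3). ∎

Say that $x$ **has its own dummy** if some vector $a$ satisfies $a^\top x=1$ and $a^\top x'=0$ for all $x'\in\mathcal X\setminus\{x\}$. Multiplying the first-order condition by $a^\top$ then shows that $\widehat F$ is the Gaussian-smoothed empirical cdf of the cell $\{i:X_i=x\}$. Hence $\widehat F_h=h\widehat F_{yy}$, and $H_n=0$ for every full-rank sample.

The next lemma collects uniform bounds. Let $\beta_h(\tau)$ minimize $\mathbb E\widehat R_h(\cdot;\tau)$.

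**Lemma 2.** There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le e^{-cL^2}$ on which the following hold uniformly for $\tau\in I^+$, $n^{-2/3}\le h\le\bar h$ and $|b-\beta(\tau)|\le1$.

(i) $|\bar X-\mathbb EX|+|\widehat R_h^{(1)}-\mathbb E\widehat R_h^{(1)}|\le Ln^{-1/2}$, and $h^m|\widehat R_h^{(m+2)}-\mathbb E\widehat R_h^{(m+2)}|\le L(nh)^{-1/2}$ for $0\le m\le50$.

(ii) $|\widehat\beta_h-\beta_h|\le CLn^{-1/2}$ and $|\beta_h-\beta|\le Ch^2$. The derivatives of order $1\le j\le22$ of $(\tau,h)\mapsto\widehat\beta_h(\tau)$ are $O(h^{1-j})$.

(iii) $|\partial_\tau^j\widehat s_{x,h}-s_x^{(j)}|\le Ch+CL(nh^{2j+1})^{-1/2}$ for $j=0,1,2$. In particular, $\widehat s_{x,h}<0$, and there is no double zero in $I\times[Ln^{-1/5},\bar h]$.

*Proof.* At a fixed argument, (i) is Bernstein's inequality. All the functions have Lipschitz constants at most $n^C$, so a polynomial grid makes the bounds uniform.

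We have $\mathbb E\widehat R_h^{(m+2)}=\mathbb E[X^{\otimes(m+2)}(f(\cdot|X)*\phi_h)^{(m)}(X^\top b)]$. This is uniformly positive definite for $m=0$ and is $O(h^{1-m})$ for $m\ge1$. Also $\mathbb E\widehat R_h^{(1)}(\beta(\tau);\tau)=O(h^2)$. Convexity gives the first two bounds in (ii), and repeated differentiation of (1) gives the third.

Finally, $\partial_\tau^j\widehat s_{x,h}$ is a polynomial in $\bar X,\widehat D^{-1},\widehat R_h^{(3)},\dots,\widehat R_h^{(j+2)}$, and $s_x^{(j)}$ is the same polynomial in their unsmoothed population versions. This gives the bound in (iii). The last claim follows from A3 and A4. ∎

### 3.3 Births under Heteroskedasticity

Put $\ell(X)=x^\top D(\tau_x)^{-1}X$ and $\sigma(X)=X^\top\beta'(\tau_x)>0$, and define the finite nonzero measure
$$\Pi(A)=\mathbb E[\ell(X)^2\sigma(X)^3\,1\{\sigma(X)\in A\}].$$
The model is **heteroskedastic at the modal quantile** if $\Pi$ is not concentrated at one point. When $Z$ has a density, this means that $\sigma(X)$ is not constant.

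Let $\mathbb G$ be the smooth centered Gaussian field on $\mathbb R\times(0,\infty)$ with
$$\operatorname{Cov}\{\mathbb G(y,t),\mathbb G(y',t')\}=\iint\phi_t'(\sigma y-r)\,\phi_{t'}'(\sigma y'-r)\,dr\,\Pi(d\sigma).\tag{4}$$
Put $\mathbb U(y,t)=s_x''(\tau_x)y+\mathbb G(y,t)$. Let $H$ be the supremum of the values of $t$ at which $\mathbb U$ has a birth, with $H=0$ if it has none.

**Theorem 1.**

(a) $n^{1/5}H_n$ converges in law to $H$, and $H<\infty$ almost surely. If the model is heteroskedastic at the modal quantile, then $H>0$ almost surely. Otherwise $H=0$.

(b) Suppose the support of $\Pi$ has at least $k$ points. For all $0<t_1<\dots<t_k$ and all positive integers $m_1,\dots,m_k$,
$$\lim_{n\to\infty}\mathbb P\{N_n(t_jn^{-1/5})=m_j\text{ for }j=1,\dots,k\}>0.$$

*Proof.* We obtain the limit field, transfer its zeros to the sample, and then study those zeros.

**Part 1 (The limit field).** Let $\nu=n^{-1/5}$, fix $t_0>0$, and define
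$$\mathbb U_n(y,t)=\nu^{-1}\partial_\tau\widehat s_{x,\nu t}(\tau_x+\nu y),\qquad |y|\le L^2,\quad t_0\le t\le2L.$$
By (1), $\partial_\tau\widehat s_{x,h}=\widehat R_h^{(3)}[\widehat D^{-1}x,\partial_\tau\widehat\beta_h,\partial_\tau\widehat\beta_h]$. On $\mathcal E$, in this range:

- $\widehat R_h^{(3)}=O(1)$, its centered version is $O(L\nu)$, and $\widehat R_h^{(4)}=O(L)$;
- $\widehat\beta_h-\beta$, $\widehat D-D$ and $\partial_\tau\widehat\beta_h-\beta'$ are $O(L^C\nu^2)$.

Up to $O(L^C\nu^2)$, the derivative thus equals $\widehat R_h^{(3)}(\beta(\tau))[D^{-1}x,\beta',\beta']$. The mean of this expression is $s_x'(\tau)+O(h^2)$. In its centered part we can freeze the three vectors at $\tau_x$ and replace $\beta(\tau)$ by its tangent at $\tau_x$, with an error of the same order. Therefore
$$\mathbb U_n=s_x''(\tau_x)y+\mathbb G_n+O(L^C\nu).\tag{5}$$
Here $\mathbb G_n$ is the centered version of
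$$(n\nu)^{-1/2}\sum_i\ell(X_i)\sigma(X_i)^2\,\phi_t'\big(\sigma(X_i)y-\nu^{-1}\{Y_i-X_i^\top\beta(\tau_x)\}\big).$$
By Lemma 2(ii), the remainder in (5) has $C^{20}$ norm $O(n)$. By (2), its $C^2$ norm is $O(L^C\nu^{9/10}n^{1/10})=o(1)$.

Since $f(X^\top\beta(\tau_x)|X)=1/\sigma(X)$, the covariance of $\mathbb G_n$ converges to (4). Each derivative of $\mathbb G_n$ of order $j$ has variance at most $C_jt^{-3-2j}$. Lindeberg's theorem and Sobolev embedding now give $\mathbb U_n\Rightarrow\mathbb U$ in $C^2$ on compact sets.

**Part 2 (Convergence of the counts).** On the square $[jt,(j+1)t]\times[t,2t]$, with $j\in\mathbb Z$, Sobolev's inequality gives
$$\mathbb E\sup(|\mathbb G_n|+t|\partial_y\mathbb G_n|)^2\le Ct^{-3}.$$
On $\mathcal E$, a double zero of $\mathbb U_n$ in the square forces $|\mathbb G_n|+t|\partial_y\mathbb G_n|\ge ct(1+|j|)$ at that point. For $|j|\ge2$, any zero does so. This has probability at most $Ct^{-5}(1+|j|)^{-2}$, which is summable over $j$ and over dyadic $t\ge t_0$.

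Lemma 2(iii) excludes double zeros with $t\ge L$, and zeros with $t_0\le t\le L$ and $|y|>L^2$. So, with probability arbitrarily close to one, all double zeros with $t\ge t_0$ lie in a fixed compact set, as do all zeros at a given $t$. The same holds for $\mathbb U$.

In (4), the variables $\mathbb G,\mathbb G_y,\mathbb G_{yy},\mathbb G_t$ correspond to the kernels
$$\phi_t',\qquad\sigma\phi_t'',\qquad\sigma^2\phi_t''',\qquad t\phi_t'''.\tag{6}$$
Hence $(\mathbb U,\mathbb U_y,\mathbb U_{yy})$ and $(\mathbb U,\mathbb U_y,\mathbb U_t)$ are nondegenerate Gaussian vectors. Bulinskaya's lemma states that a $C^1$ random map from $\mathbb R^m$ to $\mathbb R^{m+1}$ with locally bounded one-point densities almost surely has no zero (Azaïs and Wschebor, 2009, Chapter 6). Thus every double zero of $\mathbb U$ is a birth or a death, and almost surely none lies on a prescribed line $t=\text{const}$.

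Simple zeros, births and deaths are stable under small $C^2$ perturbations. It follows that $B_n(\nu t_0)$ and the $N_n(\nu t_j)$ converge jointly to the corresponding finite counts for $\mathbb U$. This proves the convergence statements and that $H<\infty$.

**Part 3 (Existence of births).** If $\Pi$ is concentrated at $\sigma_0$, then $\mathbb U_t=t\sigma_0^{-2}\mathbb U_{yy}$, so there are no births.

Otherwise the four kernels in (6) are linearly independent in $L^2(dr\,\Pi(d\sigma))$. The support of the law of $\mathbb G$ is a linear space, and it is therefore mapped onto $\mathbb R^4$ by $g\mapsto(g,g_y,g_{yy},g_t)(0,1)$. It contains a function with a birth. Having a birth is an open condition, so $\mathbb G$ has one with some probability $p_*>0$.

For $a>0$, the field $a^{3/2}\mathbb G(ay,at)$ has the law of $\mathbb G$. On compact sets, its covariance with the same field at a scale $a'<a$ is $O((a'/a)^{3/2})$. Hence, as $a\to0$, the fields $a^{3j/2}\mathbb U(a^jy,a^jt)$, $j=1,\dots,k$, converge jointly to independent copies of $\mathbb G$. The portmanteau theorem gives $\mathbb P(H>0)\ge1-(1-p_*)^k$ for every $k$. This proves (a).

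**Part 4 (Arbitrary counts).** Let $\mathbb B$ be the separable Banach space of $C^1$ functions with $|g|+|g'|=o(|y|)$ at infinity, normed by $\sup(|g|+|g'|)/(1+|y|)$. By stationarity and the Borel–Cantelli lemma, $\mathbb G(\cdot,t)\in\mathbb B$.

We claim that $(\mathbb G(\cdot,t_j))_{j\le k}$ has full support in $\mathbb B^k$. By the Hahn–Banach theorem, it suffices to show that continuous linear functionals $\Xi_j$ with $\sum_j\Xi_j(\mathbb G(\cdot,t_j))=0$ almost surely must vanish. Put $\widehat\Xi_j(\omega)=\Xi_j(e^{i\omega\cdot})$, a continuous function. By (4), the variance of the sum is
$$\frac1{2\pi}\iint\omega^2\Big|\sum_j\widehat\Xi_j(\sigma\omega)e^{-t_j^2\omega^2/2}\Big|^2d\omega\,\Pi(d\sigma).$$
So $\sum_j\widehat\Xi_j(\omega)e^{-t_j^2\omega^2/(2\sigma^2)}=0$ for all $\omega$ and for $k$ distinct values of $\sigma$. For $\omega\ne0$ this is a nonsingular generalized Vandermonde system. Thus $\widehat\Xi_j=0$, and $\Xi_j=0$ because $C_c^\infty$ is dense in $\mathbb B$.

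Finally, choose $g_j\in C_c^\infty$ such that $s_x''(\tau_x)y+g_j(y)$ has exactly $2m_j-1$ zeros, all simple. Exactly $m_j$ of them are downcrossings. This remains true on a neighborhood of $g_j$ in $\mathbb B$, which proves (b). ∎

### 3.4 Births under Homoskedasticity

We now add the following assumption.

- **A5:** $Y=X^\top\beta_*+\varepsilon$, where $\varepsilon$ is independent of $X$, with cdf $F$ and density $f$.

The limit field of Theorem 1 then has no births, so a finer analysis is needed. Write $f_\tau=f(F^{-1}(\tau))$. By equivariance we may take $\beta_*=0$, $\mathbb EZ=0$ and $\mathbb EZZ^\top=\mathrm{Id}$. In these coordinates write $x=(1,\xi^\top)^\top$ and $\ell_0=x^\top X$. Thus $|\xi|$ is the Mahalanobis distance of the design point from the covariate mean. Note that $\beta_h(\tau)=(F*\phi_h)^{-1}(\tau)\,e$.

We condition on a design whose sample moments of order at most 12 are within $Ln^{-1/2}$ of their means, and for which the conditional probability of $\mathcal E^c$ is at most $e^{-cL^2}$. Such designs have probability tending to one, and all estimates below are uniform over them.

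**Local variables.** Let $\mathcal P$ be the set of $p=(\tau,h,b)$ with $\tau\in I^+$, $n^{-2/3}\le h\le n^{-1/6}$ and $|b-\beta_h(\tau)|\le L^2n^{-1/2}$. For $p\in\mathcal P$ put
$$\epsilon=(nhf_\tau)^{-1/2},\quad\kappa=h+L\epsilon,\quad S(p)=\widehat R_h^{(1)}(b;\tau),\quad T_m=h^mf_\tau^{-1}\widehat R_h^{(m+2)}(b).$$
The **path** is the set $\{S=0\}$, on which $b=\widehat\beta_h(\tau)$. Let $\mathcal V_m$ be the span of $\{x'^{\otimes(m+2)}:x'\in\mathcal X\}$, and define
$$J(p)=(J_0,\dots,J_4)=\epsilon^{-1}(T_0-\mathrm{Id},T_1,\dots,T_4)\in\mathcal V=\mathcal V_0\oplus\dots\oplus\mathcal V_4.$$
An element of $\mathcal V_m$ is a linear functional on the polynomials in $Z$ of degree at most $m+2$, restricted to the support, through $J_m(\prod_ia_i^\top X)=J_m[a_1,\dots,a_{m+2}]$. On $\mathcal E$, the vector $J(p)$ lies in the ball $\mathcal J(p)$ of radius $CL$ about its unconditional mean.

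On the path, define
$$u_j=\frac{h^{j+1}}{\epsilon f_\tau}\,\partial_y^j\widehat F_{yy}\quad(0\le j\le3),\qquad\dot u=\frac{h^2}{\epsilon f_\tau}\,\partial_h\widehat F_{yy}.$$
A birth is a point of the path with $u_0=u_1=0$ and $u_2\dot u<0$. Let $\mathcal D$ be the derivation with $\mathcal DT_m=T_{m+1}[v,\cdot]$. It represents $h\partial_y$ with $f_\tau$ held fixed. By (3),
$$\epsilon u_j=\mathcal D^j\big(T_1[w,v,v]\big),\qquad\epsilon(\dot u-u_2)=\mathcal D^2\big(T_1[w,e-v,e+v]\big).\tag{7}$$
Since $v,w$ are rational functions of $T_0$ and $\bar X$, formula (7) defines $u_j$ and $\dot u$ as functions of $J$ off the path as well. Their leading terms involve
$$\Lambda_j(J)=J_{j+1}(\ell_0),\qquad\Theta(J)=2\sum_{l=1}^{d-1}\sum_{m=0}^2\binom2mJ_m(Z_l)\,J_{3-m}\big(\ell_0\,(Z_l-\xi_l)\big).\tag{8}$$

**Lemma 3.** The following hold uniformly for $p\in\mathcal P$ and $J$ within distance one of $\mathcal J(p)$.

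(i) $\nabla_Ju_j=\Lambda_j+O(\kappa)$ and $\nabla_J\dot u=\Lambda_2+O(\kappa)$.

(ii) $|\dot u-u_2|\le\eta:=CL\kappa$.

(iii) If $h\le n^{-1/2}$, then $u_j=\Lambda_j(J)+O(n^{-c})$ and $\dot u-u_2=\epsilon\{\Theta(J)+O(n^{-c})\}$.

*Proof.* See Appendix A.1. ∎

We also need the joint law of $S$ and $J$ at several points. Fix $k\ge2$ and a constant $C_*$. Put $h_*=n^{-3/5}$, $y_j=F^{-1}(\tau_j)$ and $\Delta_{jl}=|\tau_j-\tau_l|+|h_j-h_l|$. A tuple $(p_1,\dots,p_k)\in\mathcal P^k$ with $\tau_1\le\dots\le\tau_k$ is **admissible** if, for $j\ne l$,
$$L^{-C_*}\le h_j/h_*\le L^{C_*},\qquad\Delta_{jl}\ge h_*L^{-C_*},\qquad|b_j-b_l-(y_j-y_l)e|\le n^{-1/6}\Delta_{jl}.$$
For $k=1$, every point is admissible and $h_*=h_1$. Set $\gamma_1=1$, $\gamma_j=h_*+\tau_j-\tau_{j-1}$ for $j\ge2$, and
$$V_j=(n/\gamma_j)^{1/2}\{S(p_j)-S(p_{j-1})\},\qquad S(p_0)=0.$$

**Lemma 4.** Uniformly over admissible tuples, the vector $W=(V_j,J(p_j))_{j\le k}$ has covariance eigenvalues in $[L^{-C},L^C]$. Let $\mathcal N$ be an independent standard Gaussian vector. For every fixed $K\ge1$, the density of $W+n^{-K}\mathcal N$ differs uniformly by $O(n^{-1/7})$ from the Gaussian density with the mean and covariance of $W$.

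*Proof.* See Appendix A.3. ∎

The added noise is at most $Ln^{-K}$ outside an event of probability $e^{-cL^2}$. All events below are defined by Lipschitz functions of $W$, with thresholds of polynomial size. For $K$ large, the noise changes these thresholds by factors $1+o(1)$, which do not affect our estimates. We therefore suppress it.

Let $G=(G_0,\dots,G_4)$ be the centered Gaussian vector in $\mathcal V$ with
$$\operatorname{Cov}\{G_m(P),G_{m'}(P')\}=\mathbb E[P(Z)P'(Z)]\int\phi^{(m)}\phi^{(m')}.$$
It is nondegenerate because the $\phi^{(m)}$ are linearly independent. Put
$$M=\mathbb E\big[\,|\Theta(G)|^3\ \big|\ G_1(\ell_0)=G_2(\ell_0)=G_3(\ell_0)=0\,\big].$$

**Theorem 2.** Assume A1 to A5, and suppose that $x$ does not have its own dummy. Then
$$\lambda=\frac{4\sqrt2\,M}{45\,\pi^{3/4}(1+|\xi|^2)^{3/2}}\int_\alpha^{1-\alpha}f_\tau^{-5/2}\,d\tau$$
is positive and finite. For every $t>0$, $B_n(tn^{-3/5})$ converges in law to a Poisson variable with mean $\lambda t^{-5/2}$. Consequently,
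$$\mathbb P(n^{3/5}H_n\le t)\to\exp(-\lambda t^{-5/2}).$$

*Proof.* Fix the threshold $t_0$ and consider $h\ge t_0n^{-3/5}$. We discard nearly degenerate births, show that the remaining ones are separated, and compute their factorial moments.

Call a point of the path with $\tau\in I$ a **candidate** if $u_0=u_1=0$ and $u_2\dot u\le0$. On $\mathcal E$, Lemma 3(ii) gives at a candidate
$$|u_2|+|\dot u|=|\dot u-u_2|\le\eta.\tag{9}$$
Near a candidate with coordinates $(y_*,h)$ we use the function
$$u(y,t)=\frac h{\epsilon f_\tau}\widehat F_{yy}\big(y_*+hy,\ h\sqrt{1+2t}\big).$$
At the origin $\partial_y^ju=u_j$ and $u_t=\dot u$. On a fixed neighborhood of the origin, its derivatives of order at most four are $O(\kappa/\epsilon)$. Indeed, each term obtained by differentiating (3) contains a factor $T_m=O(\kappa)$ with $m\ge1$.

**Part 1 (Large bandwidths and degenerate births).** By Lemma 3(i), the map $J\mapsto(u_0,u_1,u_2,u_3)$ can be completed by linear coordinates to a uniformly bi-Lipschitz chart on $\mathcal J(p)$. The added coordinates range over a set of volume at most $L^C$. Lemma 4 therefore gives, for boxes $\mathcal B$ whose sides are at least a fixed negative power of $n$,
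$$\mathbb P\{\mathcal E,\ (\sqrt nS,u_0,u_1,u_2,u_3)\in\mathcal B\}\le L^C\operatorname{vol}(\mathcal B).\tag{10}$$
The same holds with $\dot u$ in place of $u_2$, and with $u_3$ omitted.

Suppose that $\mathcal E$ holds and there is a candidate with bandwidth in $[h,2h]$, where $h\le Ln^{-1/5}$. Let $\rho=n^{-10}$. Take the piece of the path with $|y|\le\rho$ and $|t|\le\rho/n$, and thicken it by $\rho^2$ in the variable $b$. The resulting subset of $\mathcal P$ has volume at least $ch^2\rho^{2d+2}/n$. By (9) and Taylor's formula, its points satisfy
$$|S|\le C\rho^2,\qquad|u_0|\le C\eta\rho/n,\qquad|u_1|\le C\eta\rho,\qquad|u_2|\le C\eta.$$

By (10), a fixed point satisfies these inequalities on $\mathcal E$ with probability at most $L^Cn^{d/2}\rho^{2d+2}\eta^3/n$. The part of $\mathcal P$ with bandwidth of order $h$ has volume at most $L^Chn^{-d/2}$. Markov's inequality, applied to the volume of the set where the inequalities hold, gives
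$$\mathbb P\{\mathcal E,\ \text{a candidate has bandwidth in }[h,2h]\}\le L^C\eta^3/h\le L^{C_0}(h^2+n^{-3/2}h^{-5/2}).\tag{11}$$

Call a point **$\delta$-regular** if $|u_2|\ge\delta\epsilon$, $|\dot u|\ge\delta\epsilon$ and $|u_3|\ge\delta$. Take $C_1=C_0+1$ and $\delta=L^{-C_1}$. For candidates that are not $\delta$-regular, one side of the box in (10) shrinks, and (11) gains a factor $C\delta$. Sum over dyadic $h$ and use Lemma 2(iii). With probability tending to one, every candidate with $t_0n^{-3/5}\le h\le\bar h$ is then a $\delta$-regular birth lying in
$$\mathcal A=I\times[t_0n^{-3/5},\,L^{C_1}n^{-3/5}].$$

**Part 2 (Separation).** On $\mathcal A$ we have $\kappa\asymp L\epsilon$, so the derivatives of $u$ are $O(L)$. By (3), $u_{yt}-u_{yyy}=O(\kappa^2/\epsilon)=O(L^2\epsilon)$.

Consider a $\delta$-regular birth. Changing the sign of $u$ if necessary, suppose $u_3\ge\delta$. On the square $|y|,|t|\le r:=\delta^2/L^3$, both $u_{yyy}$ and $u_{yt}$ lie in $[u_3/2,2u_3]$, and $|u_{yy}|\le CLr$. So within the square, $\{u_y=0\}$ is a graph $t(y)$ with $|t'|\le C\delta/L^2$.

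Along this graph, the derivatives of $u_{yy}$ and $u_t$ are at least $u_3/2-C\delta/L>0$. Hence $\{u_tu_{yy}\le0\}$ is an interval. On that interval $u$ is strictly increasing, because
$$\frac d{dy}u(y,t(y))=-\frac{u_tu_{yy}}{u_{yt}}.\tag{12}$$
The square therefore contains no other candidate.

By (1), $\partial_\tau\widehat\beta_h=e/f_\tau+O(\kappa)$ and $\partial_h\widehat\beta_h=O(\kappa)$, with $\kappa=o(n^{-1/6})$. Thus, on $\mathcal E$, any $k$ distinct $\delta$-regular births in $\mathcal A$ form an admissible tuple after ordering, with $C_*=2C_1+4$. So does any tuple within distance $n^{-2}$ of them.

**Part 3 (A counting integral).** Let $B^*$ be the number of $\delta$-regular births in $\mathcal A$, multiplied by $1_{\mathcal E}$. Consider $\Gamma=(S,u_0,u_1):\mathcal P\to\mathbb R^{d+2}$. To compute its Jacobian at a birth, first replace $b$ by $S$ and then use the coordinates $(y,t)$. This gives
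$$|\det\nabla\Gamma|=\frac{\det\widehat D}{h^2\widehat F_y}\,|u_2\dot u|=(1+o(1))f_\tau^{d-1}h^{-2}|u_2\dot u|.$$
Near a $\delta$-regular birth, $\nabla\Gamma$, its inverse and $\nabla^2\Gamma$ are bounded by $n^C$. Now let $\rho=n^{-K_1}$ with $K_1$ large. For $\delta'\in\{\delta/2,2\delta\}$ define
$$\chi(p)=\rho^{-d-2}f_\tau^{d-1}h^{-2}(u_2\dot u)_-\,1\{\|\Gamma(p)\|_\infty\le\rho/2,\ J(p)\in\mathcal J(p),\ p\text{ is }\delta'\text{-regular}\},$$
where $a_-=\max(-a,0)$.

On $\mathcal E$, the inverse function theorem gives two facts.

- For $\delta'=\delta/2$, the integral of $\chi$ over the $n^C\rho$-neighborhood of a $\delta$-regular birth is $1+o(1)$.
- For $\delta'=2\delta$, every point with $\chi>0$ lies in such a neighborhood.

Consequently $\binom{B^*}k$ is bounded above and below by expressions of the form
$$(1+o(1))\,1_{\mathcal E}\int\prod_{j=1}^k\chi(p_j)\,dp_1\cdots dp_k.\tag{13}$$
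The integral runs over admissible tuples above $\mathcal A$. For the upper bound we take $\delta'=\delta/2$ and enlarge $\mathcal A$ by $n^{-2}$. For the lower bound we take $\delta'=2\delta$ and shrink $\mathcal A$ by $n^{-2}$. In particular, the boundary of $\mathcal A$ plays no role. Since $\chi\le n^C$, dropping $1_{\mathcal E}$ changes the expectation by $o(1)$. The calculation below applies to both bounds.

**Part 4 (Integration over $J$).** For $p$ above $\mathcal A$, define a measure on $\mathcal J(p)$ by
$$\omega_p(dJ)=\rho^{-2}(u_2\dot u)_-\,1\{|u_0|,|u_1|\le\rho/2,\ \delta'\text{-regular}\}\,dJ.$$
Use the coordinates $(u_0,u_1,u_2,J')$, where $J'$ is the projection of $J$ on $\mathcal K=\ker(\Lambda_0,\Lambda_1,\Lambda_2)$. Their Jacobian relative to $(\Lambda_0,\Lambda_1,\Lambda_2,J')$ is $1+o(1)$.

On the support of $\omega_p$ we have $|u_2|\le\eta$. By Lemma 3(iii), $J=J'+O(n^{-c})$ and $\dot u=u_2+\epsilon\{\Theta(J')+O(n^{-c})\}$ there. The integral over $u_2$ is governed by the identity
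$$\int\{z(z+\epsilon\Theta)\}_-\,dz=\epsilon^3|\Theta|^3/6.$$
The regularity conditions on $u_2$ and $\dot u$ remove at most $C\delta\epsilon^3(1+\Theta^2)$ from it. The condition on $u_3$ affects only the slab $|\Lambda_3(J')|\le3\delta$, whose Gaussian measure tends to zero.

Let $\varphi_0$ be the density of $G$, and let $\pi_0$ be the density of $(G_1(\ell_0),G_2(\ell_0),G_3(\ell_0))$ at zero. We conclude that, uniformly in $p$,
$$\omega_p(\mathcal V)\le L^C\epsilon^3,\qquad\int\varphi_0\,d\omega_p=\epsilon^3\{\pi_0M/6+o(1)\}.\tag{14}$$

**Part 5 (Factorial moments).** The constraints $\|S(p_j)\|_\infty\le\rho/2$ confine $V=(V_j)$ to a neighborhood of zero with diameter $O(n\rho)$ and volume $\rho^{kd}\prod_j(n/\gamma_j)^{d/2}$. Let $\varphi$ be the Gaussian density in Lemma 4. Up to a factor $1+o(1)$,
$$\mathbb E\prod_j\chi(p_j)=\prod_j\frac{(n/\gamma_j)^{d/2}f_{\tau_j}^{d-1}}{h_j^2}\int\{\varphi(0,J^1,\dots,J^k)+O(n^{-1/7})\}\prod_j\omega_{p_j}(dJ^j).\tag{15}$$

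Fix the $(\tau_j,h_j)$ and change variables from $(b_j)$ to $\mu=\mathbb EV$. This map is injective, because $b\mapsto\mathbb ES$ is the gradient of a strictly convex function. Its Jacobian is $(1+o(1))\prod_j(n/\gamma_j)^{d/2}f_{\tau_j}^d$. The prefactor in (15) thus becomes $\prod_jf_{\tau_j}^{-1}h_j^{-2}$. By Bernstein's inequality, the region $|\mu|>L^C$ contributes $o(1)$ to the expectation of (13) when $C$ is large.

We have
$$\int_{\mathcal A}\frac{\epsilon^3}{f_\tau h^2}\,d\tau\,dh=n^{-3/2}\int_{\mathcal A}f_\tau^{-5/2}h^{-7/2}\,d\tau\,dh\longrightarrow\frac25\,t_0^{-5/2}\int_If_\tau^{-5/2}d\tau.\tag{16}$$
By (14) and (16), any uniform error $O(n^{-c})$ in the density contributes $O(L^Cn^{-c})$. Since $\varphi\le L^C$, tuples with some $\tau_j-\tau_{j-1}<n^{-1/10}$ contribute $O(L^Cn^{-1/10})$.

For the remaining levels, every choice of the $b_j$ in $\mathcal P$ is admissible. The range of $\mu$ contains the ball of radius $L$, because $\mathbb ES$ vanishes at $b=\beta_h(\tau)$ and has uniformly positive definite derivative. Moreover, up to errors $O(n^{-c})$:

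- the $J(p_j)$ have mean zero and the covariance of $G$;
- they are uncorrelated with each other and with $V$;
- $V$ has the covariance of the normalized increments of a $d$-dimensional Brownian bridge at the $\tau_j$, which is bounded and does not depend on the $b_j$.

For the second item, $\operatorname{Cov}(V_j,J(p_l))=O(\sqrt{h_l/\gamma_j})$, and the kernels at different levels have negligible overlap. Using the eigenvalue bounds of Lemma 4,
$$\varphi(0,J^1,\dots,J^k)=\varphi_V(\mu)\prod_j\varphi_0(J^j)+O(n^{-c}),$$
where $\varphi_V$ is a centered Gaussian density whose integral over the range of $\mu$ tends to one. Now (13) to (16) give
$$\mathbb E\binom{B^*}k\longrightarrow\frac1{k!}\Big(\frac{\pi_0M}{15}\,t_0^{-5/2}\int_If_\tau^{-5/2}d\tau\Big)^k.$$
The method of moments and Part 1 yield the Poisson limit.

**Part 6 (The constant).** Since $\mathbb E\ell_0^2=1+|\xi|^2$, the covariance matrix of $(G_1(\ell_0),G_2(\ell_0),G_3(\ell_0))$ is
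$$\frac{1+|\xi|^2}{2\sqrt\pi}\begin{pmatrix}1/2&0&-3/4\\0&3/4&0\\-3/4&0&15/8\end{pmatrix}.$$
Hence $\pi_0=4\sqrt2/\{3\pi^{3/4}(1+|\xi|^2)^{3/2}\}$, which gives the stated $\lambda$.

Suppose $M=0$, so that $\Theta$ vanishes on $\mathcal K$. Take $J_1=J_2=0$ in (8). The values $J_0(Z_l)$ are arbitrary, and $J_3$ is any functional vanishing at $\ell_0$. Therefore $\ell_0(Z_l-\xi_l)=c_l\ell_0$ almost surely, for some constants $c_l$. Taking expectations gives $c_l=0$. So $x^\top X=0$ whenever $X\ne x$, and $a=x/|x|^2$ shows that $x$ has its own dummy. This was excluded, so $\lambda>0$. ∎

**Remark 1.** Under heteroskedasticity, Theorem 1(b) always applies with $k=2$. With positive limiting probability, the estimate is unimodal at one bandwidth of order $n^{-1/5}$ and multimodal at a prescribed larger one. A bisection search for a critical bandwidth is therefore not justified here, even asymptotically.

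**Remark 2.** The order of smoothing and estimation matters. If the estimator of Zhang, Kato and Ruppert (2023) is run with a Gaussian kernel, a fixed function of $\tau$ is convolved with $\phi_h$. The result solves the heat equation exactly and has no births in any sample.

**Remark 3.** The births in Theorem 2 are closely accompanied by deaths. In (12), $u_t$ and $u_{yy}$ have slopes of order $u_3$ and vanish within $C\eta/\delta$ of the origin. Integrating (12) gives a further zero of $u$ on each side, with $|y|\le C\eta/\delta$ and $|t|\le C(\eta/\delta)^2$. Each birth is thus flanked by two deaths, whose bandwidths differ from its own by a factor $1+O(L^Cn^{-2/5})$.

## 4 Examples

### 4.1 A Location-Scale Design

The simulations of Finn and Horta (2024) use a covariate $Z$ uniform on $(1,5)$ and a skew-normal error multiplied by $(1+Z)/2$. The skew-normal log-density has a negative second derivative, and A1 to A3 hold with $\alpha=0.01$. Here $\sigma(X)$ is proportional to $1+Z$, and $\ell(X)$ vanishes for at most one value of $Z$. The support of $\Pi$ is therefore an interval. By Theorem 1(b), every finite sequence of mode counts has positive limiting probability at bandwidths of the order used in that study.

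### 4.2 The Center of a Homoskedastic Design

Take $x=\mathbb EX$ and $d\ge2$ in Theorem 2. Then $\xi=0$, $\ell_0=1$, and
$$\Theta(G)=2\sum_{l=1}^{d-1}\{G_0(Z_l)G_3(Z_l)+3G_1(Z_l)G_2(Z_l)\}.$$
The summands are independent and identically distributed, and they are independent of the conditioning variables in $M$. So $\lambda$ depends on the covariate distribution only through $d$.

A Gaussian moment calculation gives $\mathbb E\Theta=0$ and $\operatorname{Var}\Theta=15(d-1)/(2\pi)$. Also $\mathbb E\Theta^4=O((d-1)^2)$, so $M\asymp(d-1)^{3/2}$. The Fréchet scale $\lambda^{2/5}n^{-3/5}$ is therefore of order $\{(d-1)/n\}^{3/5}$.

## 5 Concluding Remarks

Convolution Mode Regression does not inherit Silverman's monotonicity from the Gaussian kernel. Under homoskedasticity, with probability tending to one, no mode is created between any bandwidth of larger order than $n^{-3/5}$ and $\bar h$. This covers the whole range admitted by Finn and Horta (2024). Under heteroskedasticity, modes are created at the rule-of-thumb order.

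Some questions remain open. We have not evaluated the probabilities in Theorem 1(b), and they may be small. For models that are homoskedastic at the modal quantile but not at other levels, we have shown only that $H_n=o_P(n^{-1/5})$. Our results also treat one design point and a fixed number of covariates.

## A Appendix

### A.1 Proof of Lemma 3

On the stated set, $T_0=\mathrm{Id}+O(\kappa)$, $T_m=O(\kappa)$ for $m\ge1$, and $\bar X=e+O(Ln^{-1/2})$. Hence $v=e+O(\kappa)$ and $w=x+O(\kappa)$.

By (7), $\epsilon u_j$ equals $T_{j+1}[w,v,\dots,v]$ plus terms at least quadratic in $T_1,T_2,\dots$. Every term of $\epsilon(\dot u-u_2)$ contains two factors that vanish when $T_0=\mathrm{Id}$, $T_1=T_2=\dots=0$ and $\bar X=e$. This proves (i) and the first claim of (iii).

Define $g_m=T_m[e,\dots,e,\cdot]-T_m[e,\dots,e]\bar X$. For $p\in\mathcal P$, the variable $X^\top b$ is constant up to $O(L^2n^{-1/2})$, and $h^m(f*\phi_h)^{(m)}$ is uniformly Lipschitz. Since $\mathbb EZ=0$, we get $g_m=O(L^2n^{-1/2})$ at the center of $\mathcal J(p)$. Thus $g_m=O(L\epsilon)$ on the whole set.

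The vector $T_0^{-1}\bar X$ is proportional to $e-T_0^{-1}g_0$, so
$$e-v=\frac{T_0^{-1}g_0-(x^\top T_0^{-1}g_0)\,e}{1-x^\top T_0^{-1}g_0}.$$
Also, $\mathcal Dg_m-g_{m+1}$ is bilinear in $T_{m+1}$ and $v-e$. By induction,
$$\mathcal D^m(e-v)=g_m-(x^\top g_m)e+O(\kappa L\epsilon),\qquad m\le2.$$
Leibniz's rule in (7) now gives
$$\epsilon(\dot u-u_2)=2\sum_{m=0}^2\binom2mT_{3-m}[x,\ g_m-(x^\top g_m)e,\ e,\dots,e]+O(\kappa^2L\epsilon).$$
This is $O(\kappa L\epsilon)$, which proves (ii).

If $h\le n^{-1/2}$, then $\kappa\asymp L\epsilon$. The first coordinate of $g_m$ is zero, and the others are $\epsilon\{J_m(Z_l)+O(L\sqrt h)\}$. Since $X^\top\{g-(x^\top g)e\}=(X-x)^\top g$, the last display equals $\epsilon^2\{\Theta(J)+O(n^{-c})\}$. ∎

### A.2 Linear Independence of Separated Gaussians

**Lemma 5.** Fix $k$ and $m$. There is $C$ such that the following holds for all large $A$. Suppose $\sigma_j\in[1/A,A]$ and $|c_j-c_l|+|\sigma_j-\sigma_l|\ge1/A$ for $j\ne l$. Let
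$$g(y)=\sum_{j=1}^k\sum_{r=0}^m\zeta_{jr}\,\phi^{(r)}\big((c_j-y)/\sigma_j\big).$$
Then $|g(y)|\ge A^{-C}|\zeta|$ at some $y$ within distance one of a center $c_j$.

*Proof.* Assume that $|\zeta|=1$, that the first block of $\zeta$ has the largest norm, and that $c_1=0$. Terms with $|c_l|>A^2$ are $O(e^{-cA^2})$ on $[-1,1]$ and can be discarded. Write the others as $P_le^{q_l}$, with $P_l$ a polynomial and $q_l=-(y-c_l)^2/(2\sigma_l^2)$.

Apply successively suitable powers of the operators $\partial_y-q_l'$, $l\ge2$, to annihilate every term but the first. The total order is bounded, and the coefficients are at most $A^C$. Each factor acts on the polynomial of the first term by $P\mapsto P'+aP$, where $a=(q_1-q_l)'$ is affine with coefficient norm in $[A^{-C},A^C]$.

For $a\ne0$ this map is injective, as one sees by comparing degrees. On polynomials of bounded degree, its Gram determinant is thus a polynomial in the coefficients of $a$ that vanishes only at $a=0$. Hörmander (1958) proved that a real polynomial $Q$ with nonempty zero set satisfies
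$$|Q(a)|\ge c(1+|a|)^{-C}\min\{1,\operatorname{dist}(a,Q^{-1}(0))\}^C.$$
So the map has least singular value at least $A^{-C}$.

The surviving term is therefore at least $A^{-C}$ in absolute value somewhere in $[-1/A,1/A]$. Hence some derivative of $g$ of bounded order is at least $A^{-C}$ there. Derivatives of any fixed order are at most $A^C$, and (2) completes the proof. ∎

### A.3 Proof of Lemma 4

Let $\theta=(\theta_j,\vartheta_{jm})$ be a dual vector, with $\theta_j\in\mathbb R^d$ and $\vartheta_{jm}\in\mathcal V_m$. Up to a constant, $\langle\theta,W\rangle=n^{-1/2}\sum_i\psi_i(Y_i)$, where
$$\psi_i(y)=\sum_j\frac{a_{ij}}{\sqrt{\gamma_j}}\{\Phi_{ij}(y)-\Phi_{i,j-1}(y)\}+\sum_{j,m}\frac{a_{ijm}}{\sqrt{h_jf_{\tau_j}}}\,\phi^{(m)}\Big(\frac{c_{ij}-y}{h_j}\Big).$$
Here $c_{ij}=X_i^\top b_j$, $\Phi_{ij}(y)=\Phi((c_{ij}-y)/h_j)$, $\Phi_{i0}=0$, $a_{ij}=\theta_j^\top X_i$, and $a_{ijm}=\langle\vartheta_{jm},X_i^{\otimes(m+2)}\rangle$.

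Let $a_i$ collect the $a_{ij}$ and $a_{ijm}$. The moment conditions on the design give $n^{-1}\sum_i|a_i|^2\ge c|\theta|^2$, while $|a_i|\le C|\theta|$. So $|a_i|\ge c|\theta|$ for at least $cn$ indices. Admissibility gives
$$c_{ij}-c_{il}=(1+o(1))(y_j-y_l)+o(h_*),\qquad|c_{ij}-c_{il}|+|h_j-h_l|\ge c\Delta_{jl}.$$

**A continuous component.** Let $\zeta_i$ be the coefficient vector of $\psi_i$ in terms of the functions $\Phi_{ij}$ and $\phi^{(m)}((c_{ij}-\cdot)/h_j)$. Apply Lemma 5 to $h_*\psi_i'$, measuring $y$ in units of $h_*$, and use $h_*^2|\psi_i''|\le L^C|\zeta_i|$. We find an interval of length $h_*L^{-C}$, near a center, on which
$$L^{-C}|\zeta_i|\le h_*|\psi_i'|\le L^C|\zeta_i|.$$
The density of $Y_i$ is bounded below there. This proves:

(∗) The law of $\psi_i(Y_i)$ dominates $h_*L^{-C}$ times the uniform law on an interval of length at least $L^{-C}|\zeta_i|$.

**Variances.** Write $v_i=\operatorname{Var}\psi_i(Y_i)$. Direct integration gives $v_i\le L^C|a_i|^2$. By (∗), $h_*|\zeta_i|^2\le L^Cv_i$. This bounds every $a_{ijm}^2$ by $L^Cv_i$. Since $a_{ij}/\sqrt{\gamma_j}$ is a partial sum of entries of $\zeta_i$, it also bounds $a_{ij}^2$ whenever $\gamma_j\le h_*L^{C_*+2}$.

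For larger $\gamma_j$, the function $\psi_i$ equals $a_{ij}/\sqrt{\gamma_j}$, up to $O(n^{-10}|a_i|)$, on an interval of probability at least $c\gamma_j$. This interval is the middle third of $[c_{i,j-1},c_{ij}]$, or $[c_{i1}-2,c_{i1}-1]$ when $j=1$. To the same accuracy, $\psi_i$ vanishes on $[c_{ik}+1,c_{ik}+2]$, which has probability at least $c$. Hence $a_{ij}^2\le Cv_i+n^{-10}|a_i|^2$. Altogether $v_i\ge L^{-C}|a_i|^2$, and the eigenvalue bounds follow.

**Characteristic functions.** If $|\zeta_i|\le c\sqrt n$, the summand $n^{-1/2}\psi_i(Y_i)$ is bounded by one. Its characteristic function at $1$ then has modulus at most $e^{-cv_i/n}$. If $|\zeta_i|>c\sqrt n$, then (∗) bounds that modulus by $1-h_*L^{-C}$. Multiplying over $i$,
$$\big|\mathbb Ee^{\mathrm i\langle\theta,W\rangle}\big|\le\exp\{-L^{-C}\min(|\theta|^2,nh_*)\}.$$

Since $nh_*\ge n^{1/3}$, the integral of this bound times $e^{-n^{-2K}|\theta|^2/2}$ over $|\theta|>L^{C'}$ is smaller than every power of $n$, for $C'$ large. The same holds for the Gaussian characteristic function.

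For $|\theta|\le L^{C'}$, each summand is at most $L^C(nh_*)^{-1/2}$ and the total variance is at most $L^C$. A third-order Taylor expansion shows that the two characteristic functions differ by $O(L^C(nh_*)^{-1/2})$. Fourier inversion gives a uniform density error $O(L^Cn^{-1/6})=O(n^{-1/7})$. ∎
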